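# How many domains identify a causal graph? Bell numbers and the price of confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-domain causal discovery compares every pair of $N$ domains, using $\binom N2$ selection nodes. We ask how small $N$ can be if these comparisons are to orient every edge among $n$ variables. The theory of experimental design suggests $\log_2 n$. We show that fewer domains suffice, because a mechanism can recur in several of them. Without latent confounders, the optimum is exactly the least $N$ whose Bell number is at least $n$, which is asymptotically $\lambda=\ln n/\ln\ln n$. With confounders, we characterize the identifying selection structures by the absence of small functional dependencies. If each variable's confounded component among its ancestors has at most $d$ members, with $d$ fixed, the optimum lies between $\binom{d+1}2\lambda$ and $d^2\lambda$ up to lower-order terms. For $d=2$ it is $(4+o(1))\lambda$. For every $d$, there is a sharp threshold at $d\lambda$ for determining all but a bounded number of edge marks per variable. The upper bounds need no knowledge of which mechanisms change. The lower bounds hold even for a learner with this knowledge and the exact distributions.

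## 1 Introduction

Data from a single domain usually determine a causal diagram only up to an equivalence class. Further domains, such as other laboratories or species, shrink the class, because some conditional distributions change while others stay fixed. Li, Jaber and Bareinboim [1], building on [2], describe this with a *joint selection diagram*. It has an S-node $S^{i,j}$ for each pair of domains, pointing to the variables whose mechanisms differ between the two. Their S-FCI algorithm learns an equivalence class of such diagrams. In this paper, we ask how many domains are needed before no edge mark is left undetermined.

The corresponding question about experiments has a classical answer. About $\log_2 n$ are necessary and sufficient, since different variables must be targeted by different sets of experiments [3–5]. Logarithmic counts also appear for sparse mechanism shifts [6] and in recent work on causal representations [7, 8].

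A joint selection diagram holds more information than a list of targets. Each variable *partitions* the domains according to the mechanism they use, and there are far more partitions than subsets. Confounding limits this advantage. To test an edge into $Y$, one needs two domains that agree on a whole group of mechanisms confounded with $Y$, and very fine partitions provide no such pair. We determine the resulting trade-off (Table 1).

| Diagrams | Goal | Optimal number of domains | Result |
|---|---|---|---|
| Markovian | all marks | $\min\{N:\mathrm{Bell}(N)\ge n\}$ | Cor. 1 |
| Ancestral ($d=1$) | all marks | $\sim\lambda$ | Thm. 2 |
| Width $d=2$ | all marks | $\sim4\lambda$ | Thm. 2 |
| Width $d\ge3$ | all marks | between $\sim\big(\binom{d+1}2+1\big)\lambda$ and $\sim d^2\lambda$ | Thm. 2 |
| Width $d\ge1$ | all but $O(1)$ per variable | threshold $d\lambda$ | Thm. 3 |
| Unrestricted | all marks | $n+1$ | Cor. 1 |

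Table 1: Summary of results, where $\lambda=\ln n/\ln\ln n$ and width is as in Def. 1.2.

Our contributions are the following:

1. **Characterization** - We give a necessary and sufficient condition for an S-node structure to identify every diagram of a given width, with an orientation procedure that attains it.
2. **Domain complexity** - We show that the optimum has order $\ln n/\ln\ln n$ for every fixed width. We find the leading constant exactly for $d\le2$, and within a factor of two for $d\ge3$.
3. **A sharp threshold** - We find the exact constant for near-complete identification at every width.

### 1.1 Preliminaries and Notation

A causal diagram $G$ is an acyclic directed mixed graph on a set $\mathbf V$ of $n\ge2$ variables. Bidirected edges stand for latent common causes. The set $An(Y)$ of ancestors of $Y$ includes $Y$. The maximal ancestral graph $MAG(G)$ joins $X$ and $Y$ when no set of other variables d-separates them. The mark at $X$ on this edge is a tail if $X\in An(Y)$, and an arrowhead otherwise [9].

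For partitions of $[N]$, we write $\sigma\le\rho$ if $\sigma$ refines $\rho$, $\sigma\wedge\rho$ for the coarsest common refinement, and $\rho(i)$ for the block containing $i$. The number of partitions of $[N]$ is $\mathrm{Bell}(N)$.

**Multi-domain setup.** We use the setting of [1], with a shared diagram and no selection bias.

1. **Design**: a tuple $\pi=(\pi_V)_{V\in\mathbf V}$ of partitions of $[N]$. We call $\pi_V$ the *pattern* of $V$ and put $\pi_{\mathbf D}=\bigwedge_{V\in\mathbf D}\pi_V$. The partition $\pi_\emptyset$ has one block.
2. **Model on $(G,\pi)$**: $N$ structural causal models with diagram $G$ and a common exogenous distribution, in which the mechanism of $V$ is the same throughout each block of $\pi_V$. The observed distributions $P^1,\dots,P^N$ have positive densities.
3. **S-nodes**: $S^{i,j}\to V$ exactly when $\pi_V$ separates $i$ and $j$. The graph $G^{i,j}$ is $G$ with this one S-node added. Equality of mechanisms is transitive [1, App. D.2], so the S-edges of any joint selection diagram come from a design.
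4. **S-faithful model**: the conditional independences of each $P^i$ are exactly the d-separations of $G$, and $P^i(\mathbf y\mid\mathbf w)=P^j(\mathbf y\mid\mathbf w)$ holds exactly when $(S^{i,j}\perp\mathbf Y\mid\mathbf W)_{G^{i,j}}$.

**Definition 1.1** (Identifying design). A design $\pi$ *identifies* a class of diagrams if any two S-faithful models with design $\pi$, diagrams in the class, and the same distributions have the same MAG. □

**Definition 1.2** (Width). Let $\mathbf C(Y)$ consist of $Y$ and all nodes joined to $Y$ by a bidirected path inside $An(Y)$. The *width* of $G$ is $\max_Y|\mathbf C(Y)|$. For $d\ge1$, let $\mathcal G_d$ be the diagrams of width at most $d$, and let $\mathcal G_0$ be those without bidirected edges. Let $N_d(n)$ be the least number of domains in a design that identifies $\mathcal G_d$. □

Thus $\mathcal G_1$ is the class of ancestral diagrams, and $\mathcal G_n$ contains every diagram. Width is at most the size of the largest c-component, and it does not restrict degrees.

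## 2 Identifying Designs

We first turn identification into a combinatorial condition. Proofs are in the Appendix.

### 2.1 Witnesses and functional dependencies

Call $S^{i,j}$ *adjacent* to $Y$ if no $\mathbf W\subseteq\mathbf V\setminus\{Y\}$ separates them in $G^{i,j}$. For neighbors $X,Y$ in $MAG(G)$, a *witness for $(X,Y)$* is an S-node adjacent to $X$ but not to $Y$.

**Lemma 1** (Witnesses). (a) $S^{i,j}$ is adjacent to $Y$ if and only if it has a child in $\mathbf C(Y)$.

(b) If $\mathbf W$ separates $Y$ from a witness for $(X,Y)$, then $X\in An(Y)$ if and only if $X\in\mathbf W$. □

**Definition 2.1** (Free design). A set $\mathbf D$ *determines* a variable $X\notin\mathbf D$ if $\pi_{\mathbf D}\le\pi_X$. That is, domains sharing the mechanisms of $\mathbf D$ also share that of $X$. A design is *$d$-free* if no set of at most $d$ variables determines another variable. □

**Example 1.** Index four domains by $(s,t)\in\{0,1\}^2$. Let $U,U',\epsilon$ be independent Gaussians, and put $Z=s+U$ and $X=(s\oplus t)+U'$. Compare the mechanisms

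$$Y=t+Z+U+X+\epsilon,\qquad Y=t+Z+U+\big((Z-U)\oplus t\big)+U'+\epsilon .$$

Each depends on the domain only through $t$, and they generate the same data. In the first, $X$ causes $Y$. In the second, the two are only confounded. Here $\{Y,Z\}$ determines $X$, although no single variable determines another. □

Dependencies of this kind are the only obstruction.

**Theorem 1** (Characterization of identifying designs).

(a) A design identifies $\mathcal G_0$ if and only if its patterns are pairwise distinct.

(b) For $d\ge1$, a design identifies $\mathcal G_d$ if and only if it is $d$-free. In that case Alg. 1 returns $MAG(G)$ for every S-faithful model with $G\in\mathcal G_d$. □

> **Algorithm 1** Orientation by witnesses
>
> **Input:** $P^1,\dots,P^N$. The design is not an input.
>
> **Phase I:** Learn all adjacencies and separating sets, including those of S-nodes, as in S-FCI.
>
> **Phase IIa:** For each ordered pair of neighbors $(X,Y)$ with a witness $S$, put a tail at $X$ if $X\in SepSet(S,Y)$, and an arrowhead otherwise.
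>
> **Phase IIb:** Make every remaining mark a tail.

Phase IIa is always sound, and S-FCI makes these orientations too. Phase IIb relies on the design being $d$-free.

### 2.2 Exact counts

**Corollary 1** (No confounding and unrestricted confounding). $N_0(n)=\min\{N:\mathrm{Bell}(N)\ge n\}$ and $N_n(n)=n+1$. □

**Example 2.** Since $\mathrm{Bell}(9)=21147$, nine domains can identify every DAG on 20,000 variables. A classical design takes sixteen datasets, one observational and fifteen experimental. □

The saving requires both recurring mechanisms and many pairwise comparisons.

**Proposition 1** (Where the saving comes from).

(a) Take $N$ observed domains and $M$ soft experiments, each run in one of the domains with mechanisms that occur in no other dataset. Some design of this form identifies $\mathcal G_0$ if and only if $n\le\mathrm{Bell}(N)\,2^M$.

(b) Suppose a learner uses only conditional independences and the invariances of a fixed set of $h$ S-nodes. If it identifies $\mathcal G_0$, then $n\le\min\{2^h,(1+2h/N)^N\}$. □

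Part (a) with $N=1$ is the classical logarithmic bound. By (b), comparing each domain only with a reference domain also forces $N\ge1+\log_2n$. Reaching $N=(1+o(1))\lambda$ takes $N^{2-o(1)}$ S-nodes, which gives a quantitative reason for the all-pairs construction in [1, 2].

## 3 Domain Complexity Under Latent Confounding

By Thm. 1, it remains to find the largest $d$-free family of partitions of $[N]$.

**Theorem 2** (Domain complexity). Fix $d\ge1$. Put $c_1=1$ and $c_d=\binom{d+1}2+1$ for $d\ge2$. As $n\to\infty$,

$$(c_d-o(1))\,\lambda\ \le\ N_d(n)\ \le\ (d^2+o(1))\,\lambda .$$

In particular, $N_1(n)\sim\lambda$ and $N_2(n)\sim4\lambda$. □

The construction gives each variable about $N^{1/d}$ versions of its mechanism and lets each domain pick one at random. This is about as much variety as possible while any $d$ mechanisms still recur together.

The lower bound combines two arguments. The first shows that successive refinements of a partition must each gain much entropy, and it yields the constant $\binom{d+1}2$. The second raises $3$ to $4$ when $d=2$. It rests on two ways to isolate a block of $N^b$ domains. One can describe the block, at a cost of $(1-b)\ln N$ per domain. Or one can hash it, to tell it apart from another partition with blocks of that size, at a cost of $b\ln N$. Dividing the blocks between the two methods costs each of them $b(1-b)\ln N\le\frac14\ln N$ per domain.

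The quadratic dependence on $d$ is due to a few marks per variable.

**Theorem 3** (Threshold for near-complete identification). Fix $d\ge1$ and $0<\varepsilon<d$, and let $n$ be large.

(a) If $N\ge(d+\varepsilon)\lambda$, there is a design with the following property. For every $G\in\mathcal G_d$ and every $Y$, the pair $(X,Y)$ has a witness for all but at most $d+2d^2/\varepsilon$ neighbors $X$ of $Y$.

(b) If $N\le(d-\varepsilon)\lambda$, every design admits an S-faithful model with diagram in $\mathcal G_d$ in which some $Y$ has at least $n^{\varepsilon/d-o(1)}$ ambiguous parents. Each of them is a non-ancestor of $Y$ in another such model with the same design and the same distributions. □

## 4 Conclusions

When mechanisms recur across domains, order $\ln n/\ln\ln n$ domains are necessary and sufficient to identify the ancestral graph at any fixed width. Width $d$ multiplies the requirement by $d$ for near-complete identification, and by order $d^2$ for complete identification. We have not determined the constant in Thm. 2 for $d\ge3$, and we conjecture that it is $d^2$. Explicit optimal designs for $d\ge2$, and widths that grow with $n$, also remain open.

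## Appendix

### A.1 Proofs

#### A.1.1 Background results

An *inducing path* is a path on which every interior node is a collider and an ancestor of an endpoint. We use four published facts.

- **(F1)** Two nodes are adjacent in the MAG if and only if an inducing path joins them in the diagram. A diagram and its MAG have the same separations [9].
- **(F2)** In a MAG, the middle node of an unshielded triple belongs to every set separating the ends if it is a non-collider, and to none if it is a collider [9].
- **(F3)** Two MAGs have the same separations if and only if they have the same adjacencies and unshielded colliders, and agree on the collider status of $X$ on every path that is discriminating for $X$ in both [10]. On such a path, one neighbor of $X$ is a collider and is a parent of the other neighbor.
- **(F4)** Every DAG has a faithful linear Gaussian model with positive noise variances [11, Thm. 3.2].

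#### A.1.2 Proof of Lemma 1 [Witnesses]

Write $S=S^{i,j}$. Since $S$ is never a collider, adding it to $G$ changes neither the inducing paths nor the ancestral relations within $\mathbf V$.

(a) Consider an inducing path $S\to Z_1,\dots,Z_k,Y$ with $k\ge1$. Its interior nodes lie in $An(Y)$, because $S$ has no proper ancestors. Consecutive interior nodes are colliders, so bidirected edges join them. The last edge has an arrowhead at $Z_k$, and by acyclicity it is not $Z_k\leftarrow Y$. Hence $Z_1\in\mathbf C(Y)$. An inducing path without interior nodes is the edge $S\to Y$.

Conversely, an edge from $S$ into $\mathbf C(Y)$, followed by a bidirected path to $Y$ inside $An(Y)$, is an inducing path. Now apply (F1).

(b) In $MAG(G^{i,j})$, the triple $S,X,Y$ is unshielded and its first edge points into $X$. So $X$ is a non-collider exactly when $X\in An(Y)$. Apply (F2). □

#### A.1.3 Proof of Thm. 1 [Characterization of identifying designs]

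We first construct faithful models, and then pairs of models with identical distributions.

**Lemma 2** (Faithful models exist). Every $(G,\pi)$ has an S-faithful linear Gaussian model in which only the intercepts $\mu_V(i)$ depend on the domain, and $\mu_V(i)=\mu_V(j)$ exactly when $j\in\pi_V(i)$.

*Proof.* Replace each bidirected edge by a latent parent, and give each $V\in\mathbf V$ a new parentless parent $A_V$. Take a faithful linear Gaussian model of this DAG by (F4), rescaled so that each edge $A_V\to V$ has coefficient one. Choose one number for each block of each $\pi_V$, and let $\mu_V(i)$ be the number of the block $\pi_V(i)$. Let $P^i$ be the law of $\mathbf V$ given $A_V=\mu_V(i)$ for all $V$.

Gaussian conditional covariances do not depend on the conditioning values. So the conditional independences of $P^i$ are the d-separations given all the $A_V$, which are those of $G$.

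The law $P^i(\mathbf y\mid\mathbf w)$ has a covariance independent of $i$, and a mean of the form $\Gamma\mathbf w+\sum_V\gamma_V\mu_V(i)$. By faithfulness, $\gamma_V\ne0$ exactly when $A_V$ is d-connected to $\mathbf Y$ given $\mathbf W$. The node $S^{i,j}$ is d-connected to $\mathbf Y$ given $\mathbf W$ exactly when this holds for one of its children $V$. Therefore

$$\sum_V\gamma_V\big(\mu_V(i)-\mu_V(j)\big)$$

vanishes identically when $S^{i,j}$ is separated from $\mathbf Y$, and is otherwise a nonzero linear function of the block numbers. Choose distinct block numbers outside the finitely many kernels of these nonzero functions. □

**Lemma 3** (Determined causes are ambiguous). Let $Y\in\mathbf D$, and let $\mathbf T$ be a set of variables determined by $\mathbf D$. Let $G$ have exactly the following edges: $Z\to Y$ and $Z\leftrightarrow Y$ for $Z\in\mathbf D\setminus\{Y\}$, and $X\to Y$ for $X\in\mathbf T$. For $X\in\mathbf T$, obtain $G_X$ by replacing $X\to Y$ with $X\leftrightarrow Y$. All these diagrams have width $|\mathbf D|$, and they have S-faithful models with design $\pi$ and the same distributions.

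*Proof.* In each diagram $\mathbf C(Y)=\mathbf D$, and $\mathbf C(V)=\{V\}$ for $V\ne Y$. Take the model on $(G,\pi)$ from Lemma 2, and fix $X\in\mathbf T$.

*Same distributions.* Each $V\in(\mathbf D\setminus\{Y\})\cup\{X\}$ has the form $\mu_V(i)+U_V$, where $U_V$ is a function of exogenous variables. In $G_X$, let the latent variable on $V\leftrightarrow Y$ consist of all the exogenous variables entering $U_V$.

The new mechanism of $Y$ computes $Z-U_Z=\mu_Z(i)$ for each $Z\in\mathbf D\setminus\{Y\}$, and so finds the block $\pi_Z(i)$. It is allowed to depend on $\pi_Y(i)$. Since $\mathbf D$ determines $X$, these blocks fix $\mu_X(i)$. The mechanism then evaluates the old equation for $Y$, with $\mu_X(i)+U_X$ in place of $X$. It is defined arbitrarily on inputs that never occur. This is a model on $(G_X,\pi)$ in which every variable takes its old value.

*Same separations.* Fix $S=S^{i,j}$. In both $G^{i,j}$ and $G_X^{i,j}$, the node $S$ is never a collider and $Y$ has no children. So neither is interior to an inducing path. Every other node has neighbors only in $\{S,Y\}$. Thus the only inducing paths with interior nodes are of the form $S\to Z\leftrightarrow Y$ with $Z\in\mathbf D$. The two MAGs therefore differ only in the mark at $X$ on its edge to $Y$.

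Only the triple $S,X,Y$ can change collider status. If $S\to X$, then $S$ has a child in $\mathbf D$, because $\mathbf D$ determines $X$. The triple is then shielded, by Lemma 1(a). No path is discriminating for $X$, since $S$ is not a collider and $Y$ is not a parent. By (F1) and (F3), $G^{i,j}$ and $G_X^{i,j}$ have the same separations. The same argument without $S$ applies to $G$ and $G_X$. Hence the new model is S-faithful. □

*Proof of Thm. 1(b).* Suppose $\pi$ is $d$-free and $G\in\mathcal G_d$. Phase I is correct by S-faithfulness, and Phase IIa by Lemma 1(b). Let $X,Y$ be neighbors with $X\notin\mathbf C(Y)$. Since $\mathbf C(Y)$ does not determine $X$, some S-node points to $X$ and to no member of $\mathbf C(Y)$. By Lemma 1(a), it is a witness. So every pair left for Phase IIb has $X\in\mathbf C(Y)\subseteq An(Y)$, and the tail is correct.

Conversely, suppose $\mathbf D$ determines $X$ and $|\mathbf D|\le d$. Enlarging $\mathbf D$ if it is empty, choose $Y\in\mathbf D$ and apply Lemma 3 with $\mathbf T=\{X\}$. The MAGs of $G$ and $G_X$ differ. □

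*Proof of Thm. 1(a).* In a DAG, $\mathbf C(V)=\{V\}$ for all $V$. If neighbors $X,Y$ have different patterns, some S-node points to exactly one of them. Lemma 1 then gives one mark of the edge, and hence its direction.

Conversely, suppose $\pi_X=\pi_Y$. Take the model of Lemma 2 for the diagram whose only edge is $X\to Y$. The law $P^i(x,y)$ depends only on the common block of $i$. Factoring it as $P^i(y)P^i(x\mid y)$ gives a model with edge $Y\to X$ and the same design. Each S-node points to both variables or to neither, so the separations agree by (F3). The second model is therefore S-faithful too. □

#### A.1.4 Proofs of Cor. 1 and Prop. 1 [Exact counts]

*Proof of Cor. 1.* The first formula is immediate from Thm. 1(a).

A design is $n$-free exactly when, for each $X$, some pair of domains $e_X$ is separated by $\pi_X$ and by no other pattern. These $n$ pairs are distinct. They form a forest, since the other edges of a cycle through $e_X$ would place both its ends in one block of $\pi_X$. Hence $N\ge n+1$. A reference domain, together with one domain changing each single variable, attains this bound. □

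*Proof of Prop. 1.* (a) Regard the experiments as further domains. In the pattern of $V$, an experiment is a singleton if it targets $V$, and otherwise joins the block of its home domain. So the available patterns correspond bijectively to pairs consisting of a partition of $[N]$ and a subset of $[M]$. Apply Thm. 1(a).

(b) Let $H$ be the graph on $[N]$ formed by the $h$ pairs. Suppose $\pi_X$ and $\pi_Y$ separate the same edges of $H$. Then S-faithful models of the one-edge diagrams $X\to Y$ and $Y\to X$ give the learner the same answers, as in the proof of Thm. 1(a). So the sets $H_V$ of edges not separated by $\pi_V$ are distinct, and $n\le2^h$.

A spanning forest of $H_V$ determines $H_V$, as the set of all edges of $H$ inside the forest's components. A forest can be specified by letting each vertex name one neighbor or none. By the AM–GM inequality, $n\le\prod_i(1+\deg_Hi)\le(1+2h/N)^N$. □

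#### A.1.5 Proofs of the upper bounds [Thm. 2 and Thm. 3(a)]

Put $q=\lfloor(N/\ln N)^{1/d}\rfloor$. Give every variable an independent uniform label in $[q]$ in every domain, and let its pattern group the domains by label. If $|\mathbf D|\le d$, then $\pi_{\mathbf D}$ has at most $q^d\le N/\ln N$ blocks. A variable $X\notin\mathbf D$ is determined only if its labels are constant on these blocks. Given the labels of $\mathbf D$, these events are independent for different $X$, and each has probability at most

$$p=q^{\,q^d-N}=\exp\Big(-(1-o(1))\frac{N\ln N}{d}\Big).$$

Note that $N\ge c\lambda$ implies $N\ln N\ge(c-o(1))\ln n$.

*Thm. 2.* Let $N\ge(d^2+\varepsilon)\lambda$, so that $p\le n^{-d-\varepsilon/(2d)}$ for large $n$. Start with $2n$ variables. The expected number that are determined by some set of at most $d$ others is at most $(2n)^{d+1}p=o(n)$. In some outcome, deleting them leaves at least $n$ variables. These form a $d$-free design, and Thm. 1 applies. □

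*Thm. 3(a).* Now $p\le n^{-1-\varepsilon/(2d)}$. Put $K=\lfloor2d^2/\varepsilon\rfloor+1$. The probability that some nonempty set of at most $d$ variables determines $K$ others is at most $n^d(np)^K=o(1)$. Fix a design in which no set does. By Lemma 1(a), if $(X,Y)$ has no witness, then $X$ belongs to $\mathbf C(Y)$ or is determined by it. There are at most $(d-1)+(K-1)$ such $X$. □

#### A.1.6 Proof of the lower bound [Thm. 2]

For a partition $\rho$, define the potential

$$\phi(\rho)=\sum_{R\in\rho}|R|\ln|R|\in[0,N\ln N].$$

A nonempty set $B$ inside a block $R$ of $\rho$ has *cost* $\alpha(B)=|B|\ln(|R|/|B|)$, which lies in $[0,N]$. A *packing under $\rho$* is a collection of disjoint sets of this kind. Its cost is the sum of their costs. A partition $\sigma\le\rho$ is a packing of cost $\phi(\rho)-\phi(\sigma)$.

**Lemma 4** (Few packings are cheap). For every $\rho$, we have $\sum_{\mathcal A}e^{-\alpha(\mathcal A)}\le e^{3N}$, where the sum is over all packings under $\rho$. Hence at most $e^{t+3N}$ packings have cost at most $t$.

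*Proof.* Put $z=1/(2e)$. A packing covers at most $N$ points, and $\binom rb\le(er/b)^b$. Therefore

$$z^N\sum_{\mathcal A}e^{-\alpha(\mathcal A)}\le\prod_B\big(1+z^{|B|}e^{-\alpha(B)}\big)\le\exp\sum_{R\in\rho}\sum_{b\ge1}\binom{|R|}{b}\Big(\frac{zb}{|R|}\Big)^b\le\exp\sum_{R\in\rho}\sum_{b\ge1}2^{-b}\le e^N.$$

Finally, $2e^2<e^3$. □

In the next two lemmas, $\pi$ is $d$-free, $n>d$, and $\mathbf D$ is a fixed set of variables. We write $\rho=\pi_{\mathbf D}$, and $\sigma_X=\rho\wedge\pi_X$ for $X\notin\mathbf D$.

**Lemma 5** (A large refinement step). If $|\mathbf D|=d-r$ with $r\ge1$, then some $X\notin\mathbf D$ satisfies

$$\phi(\rho)-\phi(\sigma_X)\ge r\big(\ln(n-d)-4N\big).$$

*Proof.* Let $t=\max_X\alpha(\sigma_X)$. For each $X$, distribute the blocks of $\sigma_X$ among $r$ packings, always adding the next block to the currently cheapest packing. Each packing has cost at most $t/r+N$.

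Call one of these packings *private* if it is not a subset of $\sigma_Y$ for any $Y\notin\mathbf D\cup\{X\}$. Suppose none is private, and choose variables $Y_1,\dots,Y_r$ showing this. Every block of $\sigma_X$ is then a block of some $\sigma_{Y_k}$, so $\bigwedge_k\sigma_{Y_k}\le\sigma_X$. Thus $\mathbf D\cup\{Y_1,\dots,Y_r\}$ determines $X$, a contradiction.

So each $X\notin\mathbf D$ has a private packing, and these packings are distinct. Lemma 4 gives $n-d\le e^{t/r+4N}$. □

**Lemma 6** (The last two steps). If $|\mathbf D|=d-2$, then

$$\phi(\rho)\ge4\ln(n-d)-O(N\ln\ln N).$$

*Proof.* Write $\phi=\phi(\rho)$, and take $N\ge3$. Group the variables $X\notin\mathbf D$ by the vector $(\lfloor\log_2|\sigma_X(i)|\rfloor)_{i\in[N]}$. There are at most $(1+\log_2N)^N$ groups. It suffices to show that each group $\mathcal F$ has at most $\exp(\phi/4+O(N\ln\ln N))$ members. For $X,Y\in\mathcal F$ and all $i$,

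$$|\sigma_Y(i)|\le2|\sigma_X(i)|.\tag{1}$$

*Step 1: split the blocks.* Fix $X\in\mathcal F$. For $B\in\sigma_X$, put $\beta(B)=|B|\ln|B|$ and $w(B)=\alpha(B)+\beta(B)$, and extend both additively to collections of blocks. Then $w(\sigma_X)=\phi$.

Order the blocks by increasing ratio $\alpha/w$, with $0/0=0$. Let $\mathcal A_X$ be the shortest initial segment with $\beta(\sigma_X\setminus\mathcal A_X)\le\phi/4$. We claim that

$$\alpha(\mathcal A_X)\le\phi/4+N.\tag{2}$$

This is clear if $\mathcal A_X$ is empty. Otherwise let $\tau$ be the ratio of its last block, let $\mathcal P$ be $\mathcal A_X$ without that block, and let $\mathcal Q=\sigma_X\setminus\mathcal P$. The ordering gives

$$\alpha(\mathcal P)\,\beta(\mathcal Q)\le\tau(1-\tau)\,w(\mathcal P)\,w(\mathcal Q)\le\phi^2/16.$$

By minimality, $\beta(\mathcal Q)>\phi/4$. So $\alpha(\mathcal P)\le\phi/4$, and (2) follows.

*Step 2: match the first part.* By (2) and Lemma 4, $\mathcal A_X$ takes at most $e^{\phi/4+4N}$ values. Let $\mathcal F'$ consist of those $X\in\mathcal F$ whose value is shared by another member of $\mathcal F$. Then $|\mathcal F\setminus\mathcal F'|\le e^{\phi/4+4N}$.

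For each $X\in\mathcal F'$, choose $Y=Y(X)\in\mathcal F\setminus\{X\}$ with $\mathcal A_Y=\mathcal A_X$. Call a pair of domains *bad for $X$* if $\sigma_X$ separates it and $\sigma_Y$ does not. Let $U$ be the set of domains not covered by $\mathcal A_X$. The members of $\mathcal A_X$ are blocks of both partitions, so every bad pair lies inside $U$. By (1), each $i$ belongs to at most $2|\sigma_X(i)|$ bad pairs.

*Step 3: hash the second part.* Give each block of $\sigma_X$ an independent sequence of random bits. For $i\in U$, let $h_i$ be the first

$$k_i=\big\lceil\log_2(|\sigma_X(i)|\ln N)\big\rceil$$

bits of the sequence of its block. Say that $i,j\in U$ *clash* if neither of $h_i,h_j$ is a prefix of the other. Every clashing pair is separated by $\sigma_X$.

A bad pair fails to clash with probability $2^{-\min(k_i,k_j)}\le2^{-k_i}+2^{-k_j}$. So the set $E$ of bad pairs that do not clash has expected size at most

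$$\sum_{i\in U}2|\sigma_X(i)|\,2^{-k_i}\le2N/\ln N.$$

Fix an outcome with $|E|\le2N/\ln N$, and call $(U,(h_i)_{i\in U},E)$ the *certificate* of $X$.

We count the possible certificates. The set $U$ and the lengths $k_i$ can be chosen in $O(\ln N)^N$ ways. For lengths that occur, the number of choices of strings is

$$2^{\sum_ik_i}\le(2\ln N)^N\,e^{\beta(\sigma_X\setminus\mathcal A_X)}\le(2\ln N)^Ne^{\phi/4}.$$

There are at most $(N^2)^{2N/\ln N}=e^{4N}$ choices of $E$. The total is at most $\exp(\phi/4+O(N\ln\ln N))$.

*Step 4: certificates are distinct.* Suppose $Z\in\mathcal F'\setminus\{X\}$ has the same certificate as $X$. Then $\sigma_Z$ separates every clashing pair and every pair in $E$. So it separates every pair that is bad for $X$. Hence $\sigma_{Y(X)}\wedge\sigma_Z\le\sigma_X$, and $\mathbf D\cup\{Y(X),Z\}$ determines $X$. This contradicts $d$-freeness, so $|\mathcal F'|$ is at most the number of certificates. □

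*Completion of the proof.* By Thm. 1, an identifying design is $d$-free. Its patterns are distinct, so $N\to\infty$ with $n$.

For $d=1$, Lemma 5 with $\mathbf D=\emptyset$ gives $N\ln N\ge\ln(n-1)-4N$. For $d\ge2$, start from $\mathbf D=\emptyset$, whose potential is $N\ln N$. Apply Lemma 5 with $r=d,d-1,\dots,3$, each time adding the resulting $X$ to $\mathbf D$. Then apply Lemma 6. Adding the decreases to the remaining potential gives

$$N\ln N\ge\Big(4+\sum_{r=3}^dr\Big)\ln(n-d)-O_d(N\ln\ln N).$$

The coefficient is $c_d$. In all cases $N\ln N\ge(c_d-o(1))\ln n$, and therefore $N\ge(c_d-o(1))\lambda$. □

#### A.1.7 Proof of Thm. 3(b) [Below the threshold]

**Lemma 7** (Dependencies are unavoidable). Let $\sigma_0,\dots,\sigma_d$ be independent partitions of $[N]$ with any common distribution. Then

$$\Pr(\sigma_1\wedge\dots\wedge\sigma_d\le\sigma_0)\ge e^{-3N}N^{-N/d}.$$

*Proof.* Let $\rho_k=\sigma_1\wedge\dots\wedge\sigma_k$, where $\rho_0$ has one block. Let $I$ be uniform on $[N]$. With entropy taken over $I$ alone,

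$$\phi(\rho_{k-1})-\phi(\rho_k)=N\cdot H\big(\sigma_k(I)\mid\sigma_1(I),\dots,\sigma_{k-1}(I)\big).$$

Let $\delta_k$ be the expectation of this quantity. Dropping $\sigma_1(I)$ from the conditioning cannot decrease entropy, and the partitions are exchangeable. So $\delta_k\le\delta_{k-1}$. Since $\sum_{k=1}^d\delta_k\le N\ln N$, we get $\delta_d\le(N\ln N)/d$.

Given $\rho_{d-1}$, the partitions $\rho_{d-1}\wedge\sigma_0$ and $\rho_{d-1}\wedge\sigma_d$ are independent with a common law $\nu$. By Jensen's inequality, they coincide with probability at least $e^{-H(\nu)}$. Gibbs' inequality and Lemma 4 give $H(\nu)\le\mathbb E_\nu\,\alpha+3N$, with costs taken under $\rho_{d-1}$. Averaging over $\rho_{d-1}$ and using Jensen's inequality again, they coincide with probability at least $e^{-\delta_d-3N}$. When they coincide, $\rho_d\le\sigma_0$. □

If $N\le(d-\varepsilon)\lambda$, then $N=o(\ln n)$ and $N\ln N\le(d-\varepsilon)\ln n$ for large $n$. Apply Lemma 7 to the patterns of $d+1$ variables drawn uniformly with replacement. The probability in the lemma is at least $n^{-1+\varepsilon/d-o(1)}$.

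By averaging, some nonempty $\mathbf D$ with $|\mathbf D|\le d$ satisfies $\pi_{\mathbf D}\le\pi_X$ for at least $n^{\varepsilon/d-o(1)}$ variables $X$. At most $d$ of them lie in $\mathbf D$. Apply Lemma 3 with $\mathbf T$ consisting of the others. □

### A.2 Comparisons with Other Works

**Pairwise invariances [1, 2, 6].** The model, the all-pairs comparisons and the rules behind Phase IIa come from [1, 2], and Lemma 1 is a direct consequence of standard MAG theory. Both papers allow repeated mechanisms but do not minimize the number of distributions. Perry et al. [6] compare pairs of environments without latent confounders. Their error bound decays exponentially in the number of environments, which gives a logarithmic sufficient count.

**Mechanism partitions [12–14].** Representing a variable by a partition of the contexts is established in this line of work. There, independence between partitions is used to score graphs and to detect confounding or selection. Our question is extremal: which partitions identify every diagram, and how few domains can carry them.

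**Counting experiments [3–5, 7, 8, 15–18].** The logarithmic lower bounds describe a dataset by its set of targets. They remain valid in that model, in agreement with Prop. 1. Hou et al. [15] show that $n$ single-target soft interventions are sufficient and, in the worst case, necessary to identify a MAG, even with selection. The upper bound $n+1$ in Cor. 1 is that design, and our lower bound covers arbitrary targets and repeated mechanisms.

Other settings allow smaller counts. Hard interventions remove confounding, and $O(\log n)$ of them reveal all ancestral relations [16]. The single experiment in [17] randomizes a separate instrument for each of $n-1$ variables, which amounts to exponentially many domains here. Two auxiliary environments suffice in [18] under assumptions such as bijectivity, which we do not make.

**Cover-free families [19–23].** A $d$-free design is the partition analogue of a $d$-cover-free family of sets. Equivalently, it is a table with $N$ rows and no nontrivial functional dependency on at most $d$ columns. Realizing a prescribed system of dependencies with few rows is studied in [23].

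Random choice with deletion, private parts [21], the recursion on $d$ [20], and the list relaxation behind Thm. 3 [22] are classical ideas for sets. Hashing is also a standard tool. We add the potential for partitions, the balance between description and hashing in Lemma 6, and the bound in Lemma 7. For sets, the best published bounds we know differ by a factor of order $\log d$, and the constant is unknown even for $d=2$.

### A.3 Discussion on Assumptions

- **Exact recurrence.** The saving needs mechanisms to be shared exactly between domains, which is what a missing S-edge asserts. Prop. 1(a) shows what remains when they are not reused.
- **Population distributions.** We count domains, and make no claim about the number of samples or tests.
- **Nonparametric mechanisms.** The second model in Lemma 3 uses a nonlinear mechanism, although all observed distributions are Gaussian. Restricting the mechanisms could weaken the lower bounds for general learners. They would still hold for learners that use only independences and invariances.
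- **Fixed width.** The asymptotics in Thms. 2 and 3 set in slowly, since the random construction needs $N/\ln N\ge2^d$. Thm. 1, Cor. 1 and Prop. 1 hold for every $n\ge2$.
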